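# Single-Run Learning of Explorable Reward Machines from Delayed and Distorted Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Mealy reward machine describes rewards that depend on the history of an agent's observations. Frameworks for learning such a machine usually reset the system at will, consult a teacher or a domain expert, and take each reward to arrive at the step that earned it. We show that, for the mean-payoff objective, an agent that can choose its observations needs none of these. The agent makes one run through an unknown strongly connected machine with rewards in $[0,1]$. An adversary may delay and distort the rewards, provided that the total error over any $\ell$ consecutive steps is at most $\beta\ell^\alpha$, for a fixed $\alpha<1$. Under such distortion, there are machines in which no experiment tells any two nodes apart.

Our randomized algorithm nevertheless finds, with high probability, a machine whose mean payoff is within $\epsilon$ of the true one on every infinite sequence. Its running time is polynomial in $\beta$, $1/\epsilon$, the alphabet size and a given bound on the hitting time of a random walk on the machine. The hitting time may be replaced by the length of one supplied word that tours the machine. If the rewards are multiples of $1/W$, we obtain a smallest machine with exactly the right mean payoffs, in time also polynomial in $W$. Finally, in a known Markov decision process in which every observation can be forced, and whose product with the machine is communicating, the agent attains the optimal mean payoff with sublinear regret.

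## 1 INTRODUCTION

When a task consists of several stages, the reward for an action depends on which stages have been completed. A *Mealy reward machine* (MRM) records this progress in a finite set of nodes. Rens, Raskin, Reynouard and Marra [12] showed how an agent in a known Markov decision process (MDP) can learn an MRM with Angluin's $L^*$ algorithm [2] while optimizing its mean payoff. Their agent eventually earns at least a value named by a domain expert, if that value is achievable.

This guarantee rests on three assumptions. (*i*) The system can be reset at any time. (*ii*) An expert knows what value to aim for; the authors leave exploration without such a value to future work. (*iii*) Every reward is reported exactly, and at the step that earned it. The third assumption is fragile. Take a one-node machine that pays 0 or 1 according to the current observation, and let the payments arrive $d$ steps late. No mean payoff changes, but the machine that $L^*$ must learn now has $2^d$ nodes. If the delays are irregular, there may be no such machine at all.

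In this work, we assume only that *averages over long stretches of time* are approximately right. The agent never resets and receives no counter-examples. It must be able to choose its next observation. It also needs an *explorer*: a source of random words that leads from every node to every node with probability at least $1/N$. Uniformly random words form an explorer, with $N$ linear in the hitting time of the machine. So do the pieces of a single demonstration that tours the machine.

Our contribution is to show that, in this setting, learning costs only polynomially more than exploring.

1. In time polynomial in $N$, the alphabet size, the distortion bound and $1/\epsilon$, the agent learns an MRM that predicts every mean payoff to within $\epsilon$, with high probability (Theorem 5.1).
2. For rewards that are multiples of $1/W$, it learns a smallest MRM with exactly the right mean payoffs, in time also polynomial in $W$ (Theorem 5.2).
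3. If every observation can be forced in the MDP, the MRM is strongly connected and their product is communicating, then the agent reaches the *optimal* mean payoff, with a regret bound, without knowing any parameter of the MRM (Theorem 5.3).

The obstacle is that automata learning tells nodes apart by the outputs that follow them, and distortion can erase all such differences. We therefore do not try to distinguish all nodes. We first redistribute the rewards so that random words earn the same on average from every node. The difference between the rewards collected from two nodes along one random word is then a martingale. If it grows, some repeated word reveals it in a long-run average. If it stays bounded, its increments must become small, so the two runs arrive at nodes that behave almost identically. One random word therefore acts as a substitute for the reset, and we can repeat an experiment until its effect exceeds the distortion.

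**Related Work.** Reward machines were introduced into reinforcement learning in [17]. They have been inferred from traces [18], also with noisy rewards [4] and probabilistic transitions [5]. Ronca and De Giacomo [15] prove polynomial bounds for regular decision processes in terms of, among other parameters, the distinguishability of their states. These methods work in episodes and attribute each reward to the step at which it is received.

Rivest and Schapire [13] replace resets by homing sequences, but need counter-examples. The closest earlier result is that of Ron and Rubinfeld [14]. They learn an automaton without resets or counter-examples, in time polynomial in its cover time, even when outputs are flipped independently at random. Automata of small cover time with random outputs appear in [6]. In these settings, the outputs still carry evidence about the node that produced them, which our adversary can remove. A fixed delay can be built into the automaton, but the example above shows that this may cost an exponential factor.

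Michaliszyn and Otop learn limit-average automata from a teacher. Their algorithms either identify the target up to a null set of words [7] or use queries about its structure [8]. Rewards that are delayed and merged have been studied for bandits [3], where there is no hidden node to track.

We borrow several tools. Homing sequences come from [9, 13], and looping on a word to overcome noise from [14]. Refining a table over words that reach every node is due to Angluin [1]. We also use potential-based shaping [10], the bias of a Markov chain [11] and rounding after a random shift [16]. To our knowledge, the martingale argument of Lemma 5.1, and its use to measure individual rewards through long-run averages, are new.

Section 2 fixes notation. Section 3 defines distortion and explorers. Section 4 describes the learner, and Section 5 proves its guarantees. Section 6 discusses what remains open.

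## 2 FORMAL PRELIMINARIES

Let $Z$ be a set of $k$ observations, also called letters. The empty word is $\langle\rangle$. An MRM $\mathcal R$ consists of

- a finite set $U$ of nodes,
- a successor $uz\in U$ for each $u\in U$ and $z\in Z$, and
- a reward $r(u,z)\in\mathbb R$ for each $u\in U$ and $z\in Z$.

For a word $w$, we write $uw$ for the node reached from $u$ and $R(u,w)$ for the total reward on the way. Totals in machines $\mathcal H$ and $\mathcal R'$ are written $H$ and $R'$. The *mean payoff* of $z_1z_2\cdots$ from $u$ is $\liminf_\ell R(u,z_1\cdots z_\ell)/\ell$. Two MRMs, each started in a given node, are *equivalent* if every infinite word has the same mean payoff in both.

The unknown machine $\mathcal R$ has $n$ nodes, has rewards in $[0,1]$ and is strongly connected. Its *hitting time* is the largest expected number of uniformly random letters needed to get from one node to another.

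The *span* of a function is its maximum minus its minimum. *Shaping* by $h:U\to\mathbb R$ replaces $r(u,z)$ by $r(u,z)+h(uz)-h(u)$. This changes each total by at most the span of $h$, and it leaves the totals of closed walks unchanged.

We use two elementary facts. For an integer $B\ge2$, a *$B$-shift* is a uniformly random element of $\{0,1/B,\dots,(B-1)/B\}$.

**Lemma 2.1.** *Let $\xi\in\mathbb R$ and let $\theta$ be a $B$-shift. With probability at least $1-2/B$, every $\xi'$ with $|\xi'-\xi|\le1/B$ satisfies $\lfloor\xi'+\theta\rfloor=\lfloor\xi+\theta\rfloor$.*

**Proof.** Failure requires an integer in $(\xi+\theta-1/B,\ \xi+\theta+1/B]$. This happens for two values of $\theta$. ∎

**Lemma 2.2.** *Let $p,p'\in U$ and let $\sigma$ be a word of length at most $L$. If $|R(p,\sigma)-R(p',\sigma)|>n^2+1$, then $\sigma$ has a prefix $v_0v$, with $v$ non-empty, such that*
$$pv_0v=pv_0,\qquad p'v_0v=p'v_0,\qquad |R(pv_0,v)-R(p'v_0,v)|\ge|v|/L .$$

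**Proof.** Follow the pair of nodes along $\sigma$. From the current position, jump to the last position carrying the same pair, read one letter, and repeat. This splits $\sigma$ into closed walks of the pair and at most $n^2$ single letters. The letters contribute at most $n^2$ to the difference. If each closed walk $v$ contributed at most $|v|/L$, then together they would contribute at most 1. ∎

## 3 MODELING DISTORTED REWARDS

### 3.1 Running Example

A prospector can collect treasure ($\mathsf t$), visit the jeweler ($\mathsf j$) or wander ($\mathsf w$). Her bag holds one item, so the MRM has two nodes, *empty* and *full*. Observation $\mathsf t$ fills the bag and $\mathsf w$ changes nothing. Observation $\mathsf j$ empties the bag and earns 1 if it was full. All other rewards are 0.

Both nodes are needed. Repeating $\mathsf t$ alone or $\mathsf j$ alone has mean payoff 0, whereas repeating $\mathsf{tj}$ has mean payoff $1/2$. Yet on any word, the reward sequences from the two nodes differ in at most one step. If the jeweler's accounts may be wrong by one unit, he can pay exactly the same from both nodes. No experiment then reveals whether the bag was full.

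In this small example, the letter $\mathsf j$ happens to bring the machine to a fixed node. In general, there may be no word that does so, and the agent is not told of one.

### 3.2 Payments

Until Section 5.5, the agent chooses a letter at each step, and $\mathcal R$ moves accordingly from an unknown start node. The agent does not see the reward $r_i$ of step $i$. It sees a *payment* $f_i\in\mathbb R$.

**Definition 3.1 (Admissible Payments).** *Fix $0\le\alpha<1$ and $\beta\ge1$. The payments are* admissible *if, for every non-empty interval $I$ of steps,*
$$\Big|\sum_{i\in I}f_i-\sum_{i\in I}r_i\Big|\le\beta\,|I|^\alpha .$$

Arbitrary delays of at most $d$ steps are admissible with $\alpha=0$ and $\beta=d$. So is shaping by any function of the history whose span is at most $d$. Independent zero-mean noise in $[-1,1]$ is admissible during a run of $\ell$ steps, with probability $1-\delta$, for $\alpha=1/2$ and $\beta=\sqrt{2\ln(2\ell^2/\delta)}$. This follows from Hoeffding's inequality and a union bound. These distortions can be added together.

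Since shaping is an admissible distortion, the individual rewards of $\mathcal R$ cannot be identified in general. We aim for its mean payoffs.

### 3.3 Explorers

**Definition 3.2 (Explorer).** *Let $N\ge2$ be an integer. An $N$-explorer for $\mathcal R$ is a distribution $\mu$ on words of length at most $N$ such that*
$$\Pr_{y\sim\mu}[uy=u']\ge1/N\qquad\text{for all }u,u'\in U,$$
*and such that the empty word and each letter have positive probability.*

The last condition can always be arranged by mixing, which doubles $N$. Note that $n\le N$. We write $\mu^t$ for the concatenation of $t$ independent samples. Here are three explorers.

- *Bounded hitting time.* Let the hitting time be at most an integer $T\ge1$. Draw a length uniformly from $\{0,\dots,2T\}$, and then a uniform word of that length. By Markov's inequality, a random walk from $u$ meets $u'$ within $2T$ steps with probability at least $1/2$. So we may take $N=4T+2$.
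- *Small diameter.* If any node can be reached from any other in at most $d$ steps, draw the length from $\{0,\dots,d\}$ instead. Then $N=(d+1)k^d$.
- *One tour.* Suppose the agent is given a word of length $m$ whose run from some node visits every node and returns. It need not know this node or any rewards. A random cyclic factor of the word, after mixing, gives $N=2m^2$. Every strongly connected machine has such a tour with $m\le n^2$.

Without a tour or similar help, a nearly linear dependence on the hitting time is unavoidable. This is the combination-lock argument of Moore [9].

**Proposition 3.1.** *Let $k=2$ and $\epsilon<1/(4d)$. Suppose a learner makes at most $\ell$ steps and, with probability $3/4$, predicts all mean payoffs to within $\epsilon$, for every MRM with at most $d$ nodes and hitting time at most $2d2^d$. Then $\ell\ge2^{d-1}$, even without distortion.*

**Proof.** For $w\in Z^d$, let $\mathcal R_w$ be the $d$-node pattern matcher that pays 1 and starts afresh when it has seen $w$, and pays 0 otherwise. The expected wait for a reward is at most $d2^d$, and all nodes are visited between two rewards. This bounds the hitting time. Repeating $w$ has mean payoff at least $1/(2d)$, so no prediction is correct for both $\mathcal R_w$ and the machine that always pays 0.

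Run the learner on the latter machine. Some $w$ occurs in its run with probability at most $\ell/2^d$. Unless $w$ occurs, the learner behaves identically on $\mathcal R_w$ started afresh. Hence $3/4+3/4\le1+\ell/2^d$. ∎

### 3.4 Centered Rewards

The explorer singles out one shaping of $\mathcal R$. This is the machine whose rewards the agent will measure.

**Lemma 3.1.** *There are $\gamma\in\mathbb R$ and $h:U\to\mathbb R$, of span at most $N^2$, such that the* centered totals
$$\bar R(u,w)=R(u,w)+h(uw)-h(u)$$
*have the following properties for every $t\ge1$.*

*(a) $\mathbb E_{y\sim\mu^t}\,\bar R(u,y)=t\gamma$ for every node $u$.*

*(b) For every word $w$, the function $u\mapsto\mathbb E_{y\sim\mu^t}\,\bar R(u,yw)$ has span at most $(|w|+2N^2)e^{-t/N}$.*

**Proof.** Let $P(u,u')=\Pr_{y\sim\mu}[uy=u']$. All entries of $P$ are at least $1/N$, so applying $P$ multiplies spans by at most $1-1/N$. Put $\varphi(u)=\mathbb E_{y\sim\mu}R(u,y)\in[0,N]$. The intervals $[\min P^i\varphi,\max P^i\varphi]$ are nested and shrink geometrically to a point $\gamma$. Therefore $h=\sum_{i\ge0}(P^i\varphi-\gamma)$ converges and has span at most $N^2$. It satisfies $\varphi+Ph-h=\gamma$, which gives (a).

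The function in (b) equals $t\gamma+P^t\bar R(\cdot,w)$, and $\bar R(\cdot,w)$ has span at most $|w|+2N^2$. ∎

## 4 THE FRAMEWORK

### 4.1 Flow of Operation

The learner is built on a procedure Snapshot$(X,\tau,\eta)$, where $X$ is a finite set of words containing $\langle\rangle$. The procedure continues the run and stops at some node $u$. Except with probability $4\eta$, it returns $\bar R(u,w)$ to within $5\tau$ for every $w\in X$. The agent cannot choose $u$, and different calls may stop at different nodes.

Given $\epsilon,\delta\in(0,1]$, put
$$\eta=\frac{\delta}{4N+2},\qquad B'=\Big\lceil\frac{2Nk}{\eta}\Big\rceil,\qquad \tau=\frac{\epsilon}{10B'} .$$
Draw a $B'$-shift $\theta'$ and define the *rounded rewards*
$$\hat r(u,z)=\epsilon\big(\lfloor\bar R(u,z)/\epsilon+\theta'\rfloor-\theta'\big).$$
For a set $E$ of non-empty words, the *row* of a node $p$ lists, for each $e\in E$, the rounded reward of the last letter of $e$ when $e$ is read from $p$. The learner proceeds as follows.

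1. Let $Y$ consist of $\langle\rangle$ and $\lceil N\ln(N^2/\eta)\rceil$ samples from $\mu$. Let $E=Z$.
2. Let $X$ consist of all prefixes of the words $ye$ and $yze$, for $y\in Y$, $z\in Z$ and $e\in E$. Call Snapshot$(X,\tau,\eta)$, and let $u$ denote the node at which it stops.
3. Subtract the estimates for consecutive prefixes and round as above. This gives the rows of all nodes $uy$ and $uyz$.
4. If $uy$ and $uy'$ have equal rows, but the rows of $uyz$ and $uy'z$ differ at some $e$, add one such word $ze$ to $E$ and go to step 2.
5. Otherwise, output the MRM $\mathcal H$ whose nodes are the rows of the nodes $uy$. Letter $z$ leads from the row of $uy$ to the row of $uyz$ and earns $\hat r(uy,z)$. The current node $o$ of $\mathcal H$ is the row of $u$.

If more than $N$ snapshots would be needed, or if some instruction is undefined, the learner stops and outputs an arbitrary one-node machine.

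### 4.2 Drawing a Homing Word

Let the words of $X$ have length at most $m$. Snapshot uses the following parameters, chosen in this order:

- $J=\lceil36|X|N^6/(\tau^2\eta)\rceil$;
- the least $t\ge1$ such that $L=J(tN+m)$ satisfies $2J(L+2N^2)^2e^{-t/N}\le1$;
- $G=L^2(L+2N^2)^2$ and $B=\lceil2NG/\eta\rceil$;
- $K=\lceil(\beta LB)^{1/(1-\alpha)}\rceil$.

A *stroll* is a random word $\sigma=y_1w_1\cdots y_Jw_J$. Each $y_j$ is drawn from $\mu^t$ and each $w_j$ uniformly from $X$, all independently. Its length is at most $L$.

A *test* is obtained from a fresh stroll $\sigma$ and a uniformly random pair of integers $0\le i<i'\le L$. If $i'\le|\sigma|$, let $v_0$ be the first $i$ letters of $\sigma$ and $v$ the next $i'-i$ letters. Otherwise, let $v_0$ be empty and $v$ a fixed letter. The test is the word $v_0v^K$. Its *reading* from node $p$ is the scaled average
$$\rho(p)=L\cdot\frac{R(pv_0,v^K)}{K|v|}.$$
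The test *separates* $p$ and $p'$ if $|\rho(p)-\rho(p')|\ge1$.

The *homing word* is $x=x_1x_2$, where the two parts are independent.

- The word $x_1$ consists of $g$ independent tests, with $g$ uniform in $\{0,\dots,G-1\}$.
- The word $x_2$ is the prefix $y_1w_1\cdots w_{j-1}y_j$ of a fresh stroll, with $j$ uniform in $\{1,\dots,J\}$.

Finally, draw a $B$-shift $\theta$. The *signature* of a node $u$ is the list of the $g$ integers $\lfloor\rho+\theta\rfloor$, where $\rho$ runs through the readings obtained when $x_1$ is read from $u$. Whenever the agent plays $x$, it computes an *observed signature* by using payments in place of rewards.

### 4.3 Taking a Snapshot

The word $x$ and the shift $\theta$ stay fixed during the call. Let $t'\ge1$ be least with $(|x|+2N^2)e^{-t'/N}\le\tau/(8N)$, and put
$$C=t'N+|x|+m+2N^2,\qquad
Q=\left\lceil\frac{68|X|N^2C^2}{\tau^2\eta}+\Big(\frac{4N\beta C}{\tau}\Big)^{1/(1-\alpha)}\right\rceil .$$

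1. Play $x$ once. A later play of $x$ is a *match* if it has the same observed signature as this one.
2. For each $w\in X$, play a *session* of $Q$ rounds. In each round, play a fresh $y\sim\mu^{t'}$, then play $x$, and then play $w$ if there was a match. Record the total payment $F_w$ of the session and its number $n_w$ of matches.
3. Play a fresh $y\sim\mu$ followed by $x$, and repeat this until there is a match. Give up after $\lceil N/\eta\rceil$ attempts.
4. Return the estimates $(F_w-F_{\langle\rangle})/n_w$ for $w\in X$.

For fixed $\alpha$, every parameter is polynomial in $N$, $|X|$, $m$, $\beta$, $1/\tau$ and $1/\eta$. So is the number of steps, whatever the payments are.

## 5 FORMAL GUARANTEES OF THE LEARNING FRAMEWORK

We first show that the homing word can stand in for a reset, and that snapshots are accurate. We then prove that **(1)** the learnt machine predicts all mean payoffs and is no larger than any equivalent machine, **(2)** it can be made exact when the rewards are multiples of $1/W$, and **(3)** it supports optimal play in suitable MDPs.

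### 5.1 Consequence of Playing the Homing Word

For nodes $p$ and $p'$, put
$$\Delta(p,p',w)=\bar R(p,w)-\bar R(p',w),\qquad d(p,p')=\max_{w\in X}|\Delta(p,p',w)| .$$

**Lemma 5.1.** *With probability at least $1-2\eta$ over $x$ and $\theta$, both of the following hold.*

*(a) Whenever $x$ is played from a node $u$ and the payments are admissible, the observed signature is the signature of $u$.*

*(b) If $u$ and $u'$ have the same signature, then $d(ux,u'x)\le\tau$.*

**Proof.** A reading computed from payments has error at most $L\beta K^{\alpha-1}\le1/B$. There are at most $NG$ readings over all start nodes. By Lemma 2.1, (a) fails with probability at most $2NG/B\le\eta$.

For (b), first fix two nodes $p,p'$ and draw a stroll $\sigma$. Let
$$S_j=\Delta(p,p',y_1w_1\cdots y_jw_j),\qquad \xi_j=S_j-S_{j-1},$$
with $S_0=0$. We always have $|S_j|\le L+2N^2$.

*The increments are controlled by the final sum.* By Lemma 3.1(b), applied to each value of $w_j$, the conditional mean of $\xi_j$ given $y_1,w_1,\dots,y_{j-1},w_{j-1}$ is at most $(L+2N^2)e^{-t/N}$ in absolute value. Since $S_J^2=\sum_j\xi_j^2+2\sum_jS_{j-1}\xi_j$, the choice of $t$ gives
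$$\sum_{j=1}^J\mathbb E\,\xi_j^2\le\mathbb E\,S_J^2+1 .$$

Now condition also on $y_j$, and let $(p_j,p_j')$ be the pair of nodes reached after $y_j$. Then $\xi_j$ is a constant plus $\Delta(p_j,p_j',w_j)$. The second term is 0 for $w_j=\langle\rangle$, and it is $\pm d(p_j,p_j')$ for some word of $X$. Each of these words has probability $1/|X|$. Two numbers at distance $d$ have squares summing to at least $d^2/2$, so the conditional mean of $\xi_j^2$ is at least $d(p_j,p'_j)^2/(2|X|)$. Averaging over $j$ yields
$$\mathbb E_{x_2}\,d(px_2,p'x_2)^2\le\frac{2|X|}{J}\big(\mathbb E\,S_J^2+1\big).\tag{1}$$

*A large final sum gives a separating test.* Let $\mathrm{sep}(p,p')$ be the probability that a fresh test separates $p$ and $p'$. If $|S_J|>4N^2$, then
$$|R(p,\sigma)-R(p',\sigma)|>2N^2\ge n^2+1 .$$
Lemma 2.2 then provides a prefix $v_0v$ of $\sigma$. Since $v$ is a closed walk at both $pv_0$ and $p'v_0$, the test $v_0v^K$ separates $p$ and $p'$. There are at most $L^2$ pairs $(i,i')$, so $\Pr[|S_J|>4N^2]\le L^2\,\mathrm{sep}(p,p')$. Hence
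$$\mathbb E\,S_J^2\le16N^4+G\,\mathrm{sep}(p,p').\tag{2}$$

*After $x_1$, separating tests are rare.* Fix nodes $u,u'$, and follow both along an infinite sequence of independent tests. The events "the two runs are first separated by test number $i$" are disjoint. Let $\mathcal A$ be the event that the first $g$ tests, which form $x_1$, do not separate them. Since $g$ is uniform,
$$\mathbb E\big[\mathbf 1_{\mathcal A}\,\mathrm{sep}(ux_1,u'x_1)\big]=\frac1G\sum_{i=1}^{G}\Pr[\text{first separated by test }i]\le\frac1G.\tag{3}$$

Apply (1) and (2) with $p=ux_1$ and $p'=u'x_1$, and use (3):
$$\mathbb E\big[\mathbf 1_{\mathcal A}\,d(ux,u'x)^2\big]\le\frac{2|X|}{J}(16N^4+2)\le\frac{\tau^2\eta}{N^2}.$$
By Markov's inequality and a union bound over at most $N^2$ pairs, with probability at least $1-\eta$ every unseparated pair satisfies $d(ux,u'x)\le\tau$. Nodes with the same signature are unseparated, because numbers with the same floor differ by less than 1. ∎

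The lemma does not say that $ux=u'x$. It says only that the two nodes give nearly the same centered totals to the words of $X$.

### 5.2 Accuracy of Snapshots

**Lemma 5.2.** *Fix the node at which Snapshot$(X,\tau,\eta)$ starts. There is an event of probability at least $1-4\eta$, determined by the random choices of the call, on which the following holds for all admissible payments. The letters played do not depend on the payments. If $u$ is the final node, then the estimate for each $w\in X$ is within $5\tau$ of $\bar R(u,w)$.*

**Proof.** Fix $x$ and $\theta$ satisfying Lemma 5.1. By part (a), the matches, and hence the letters played, do not depend on the payments. Let $u_1$ be the start node and put $u^*=u_1x$. By part (b), every match ends at a node $p$ with $d(p,u^*)\le\tau$. Given the past, each round and each attempt in step 3 is a match with probability at least $1/N$, because $y$ leads to $u_1$ with at least this probability.

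Consider the session for $w$. Let $V_i$ be the centered total of the part $yx$ of round $i$, so that $|V_i|\le C$. By Lemma 3.1(b), there is a constant $c_0$, common to all sessions, such that the conditional mean of $V_i$ given the past is within $\tau/(8N)$ of $c_0$. Chebyshev's inequality for sums of martingale differences gives
$$\Pr\Big[\Big|\sum_iV_i-Qc_0\Big|>\frac{\tau Q}{4N}\Big]\le\frac{64N^2C^2}{\tau^2Q},
\qquad
\Pr\Big[n_w<\frac{Q}{2N}\Big]\le\frac{4N^2}{Q}.$$
By the choice of $Q$, with probability at least $1-\eta$ neither event occurs in any session. Step 3 fails with probability at most $e^{-1/\eta}\le\eta$. Assume that none of these failures occurs.

The centered total of the session is $\sum_iV_i$ plus $n_w$ terms, each within $\tau$ of $\bar R(u^*,w)$. The true total differs from the centered one by at most $N^2\le\tau Q/(4N)$. The session has at most $QC$ steps, so $F_w$ differs from the true total by at most $\beta CQ^\alpha\le\tau Q/(4N)$. Therefore
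$$\big|F_w-Qc_0-n_w\bar R(u^*,w)\big|\le n_w\tau+\frac{3\tau Q}{4N},
\qquad
\big|F_{\langle\rangle}-Qc_0\big|\le\frac{3\tau Q}{4N}.$$
Subtract, and divide by $n_w\ge Q/(2N)$. The estimate is within $4\tau$ of $\bar R(u^*,w)$. The call ends with a match, so $d(u,u^*)\le\tau$. ∎

### 5.3 The Learnt Machine

We count an arithmetic operation on payments, or a sample from $\mu$, as one unit of time.

**Theorem 5.1.** *Fix $\alpha<1$. Let $\mathcal R$ have rewards in $[0,1]$, and let the learner be given $N$, $\beta$, $\epsilon$, $\delta$ and samples from an $N$-explorer for $\mathcal R$. The learner makes a single run, in time polynomial in $N$, $k$, $\beta$, $1/\epsilon$ and $1/\delta$. With probability at least $1-\delta$ over its random choices, the following hold simultaneously for all admissible payments, where $u$ is the node at which the run stops.*

*(a) For every word $w$,*
$$|H(o,w)-R(u,w)|\le\epsilon|w|+N^2 .$$
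*In particular, $\mathcal H$ predicts the mean payoff of every infinite word to within $\epsilon$.*

*(b) Every MRM that is equivalent to $\mathcal R$ started in $u$ has at least as many nodes as $\mathcal H$.*

**Proof.** There are at most $N$ snapshots. In each of them, $|E|\le k+N$ and the words of $X$ have length at most $2N+1$. This gives the time bound.

Except with probability $\eta$, the set $Y$ contains a word from each node to each node. By Lemma 2.1, except with probability $\eta$, none of the at most $Nk$ rounded rewards is affected by an error of $\epsilon/B'=10\tau$ in $\bar R(p,z)$. Assume both. If a snapshot is accurate, the difference of two consecutive estimates has error at most $10\tau$, so step 3 computes the true rows. By induction, as long as the events of Lemma 5.2 occur, neither the sets $X$ nor the letters played depend on the payments. The total failure probability is at most $(2+4N)\eta=\delta$.

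In each iteration, the nodes $uy$ with $y\in Y$ are all the nodes of $\mathcal R$. Step 4 strictly refines the partition of $U$ by rows, so step 5 is reached within $n$ iterations. At that point, nodes with equal rows have successors with equal rows. They also have equal rounded rewards, since $Z\subseteq E$. Thus $\mathcal H$ is a quotient of $\mathcal R$ carrying the rewards $\hat r$. As $|\hat r(p,z)-\bar R(p,z)|\le\epsilon$ and $h$ has span at most $N^2$, (a) follows.

For (b), let $\mathcal R'$, started in $u'$, be equivalent to $\mathcal R$ started in $u$. In the graph of pairs $(uw,u'w)$, choose a bottom strongly connected component $\mathcal C$. Every node of $\mathcal R$ occurs in $\mathcal C$, because $\mathcal R$ is strongly connected. Each closed walk in $\mathcal C$ has the same total under $\bar R$ and $R'$, since otherwise reaching it and repeating it would give different mean payoffs. Hence there is a function $\psi$ on $\mathcal C$ with
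$$\bar R(p,w)=R'(p',w)+\psi(pw,p'w)-\psi(p,p')\qquad\text{for all }(p,p')\in\mathcal C\text{ and all }w.\tag{4}$$

Let $(p_1,p')$ and $(p_2,p')$ lie in $\mathcal C$. Subtract the two instances of (4) and average over $w\sim\mu^t$. By Lemma 3.1(a),
$$\psi(p_1,p')-\psi(p_2,p')=\mathbb E\,\psi(p_1w,p'w)-\mathbb E\,\psi(p_2w,p'w).$$
The Markov chain that $\mu$ induces on $\mathcal C$ is irreducible and aperiodic, because $\mu$ gives positive probability to every letter and to the empty word. So the right-hand side tends to 0 as $t\to\infty$. Thus $\psi$ depends only on its second argument.

By (4), nodes of $\mathcal R$ that are paired with the same node of $\mathcal R'$ have the same centered totals on all words. They therefore have the same row, and the number of rows is at most the number of nodes of $\mathcal R'$. ∎

### 5.4 Exact Identification

**Theorem 5.2.** *In the setting of Theorem 5.1, suppose that all rewards are multiples of $1/W$ for a known integer $W$. Then, in time polynomial in $N$, $k$, $\beta$, $W$ and $1/\delta$, the learner finds with probability at least $1-\delta$ an MRM that is equivalent to $\mathcal R$ started in its current node. This MRM has the fewest nodes among all equivalent ones.*

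**Proof.** Run the learner with $\epsilon=1/(6N^6W)$ and assume that it succeeds. We keep the transitions of $\mathcal H$ and correct its rewards. Minimality then follows from Theorem 5.1(b).

Write $p\approx p'$ if $p$ and $p'$ have the same final row. In that case they earn the same rounded rewards on every word, so
$$|\bar R(p,w)-\bar R(p',w)|\le\epsilon|w|.\tag{5}$$
Call a number *simple* if it is a multiple of $1/(jW)$ for some positive integer $j\le N$.

*If $p\approx p'$, then $h(p')-h(p)$ is within $\epsilon N^2$ of a simple number.* Choose $y$ with $py=p'$ and $|y|\le N$. Put $\chi_i=h(py^{i+1})-h(py^i)$. Applying (5) to $w=y^i$ shows that, for $i<n$, the number $\chi_i-\chi_0$ is within $\epsilon N^2$ of a multiple of $1/W$. There are $0\le i<i'\le n$ with $py^i=py^{i'}$, and then $\chi_i+\dots+\chi_{i'-1}=0$. With $j=i'-i$, it follows that $j\chi_0$ is within $j\epsilon N^2$ of a multiple of $1/W$, as required.

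*Some shaping of $\mathcal R$ has rewards that depend only on rows.* Choose a representative in each class of $\approx$. If $p$ has representative $p_0$, let $\phi(p)$ be a simple number within $\epsilon N^2$ of $h(p)-h(p_0)$. For $p\approx p'$, consider
$$\big(r(p,z)+\phi(pz)-\phi(p)\big)-\big(r(p',z)+\phi(p'z)-\phi(p')\big).$$
This number is within $4\epsilon N^2$ of $\bar R(p,z)-\bar R(p',z)$. By (5), its absolute value is at most $5\epsilon N^2<1/(N^4W)$. It is also a multiple of $1/(jW)$ for some $j\le N^4$, so it is 0. Shaping by $\phi$ therefore defines rewards on the transitions of $\mathcal H$. The resulting machine $\mathcal H^\phi$ is equivalent to $\mathcal R$.

*A shaping of $\mathcal H^\phi$ can be computed.* Let $v$ be a closed walk of $\mathcal H$ at $o$, with $|v|\le2N$. Some node $p$ with row $o$ satisfies $pv^j=p$ for some $1\le j\le n$. Hence $H^\phi(o,v)=R(p,v^j)/j$. This number is simple and is within $2N\epsilon$ of $H(o,v)$. Distinct simple numbers are at least $1/(N^2W)$ apart, so we obtain $H^\phi(o,v)$ as the simple number nearest to $H(o,v)$.

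For each node $q$ of $\mathcal H$, choose a path $a_q$ from $o$ to $q$ and a path $b_q$ back, both shorter than $n$. Give the transition $(q,z)$ the reward
$$H^\phi(o,a_q\,z\,b_{qz})-H^\phi(o,a_q\,b_q).$$
This is $\mathcal H^\phi$ shaped by $q\mapsto H^\phi(q,b_q)$, so it is equivalent to $\mathcal R$. ∎

### 5.5 Optimal Play without an Expert

We now place the agent in a known finite MDP $M$, as in [12]. A labeling function $\lambda$ maps each action and successor state to a letter or to *null*. A null step leaves the node unchanged and earns a known default reward $c\in[0,1]$. The synchronized product $M\otimes\mathcal R$ has the pairs (state, node) as its states. Payments are now made at every step of $M$, and do not depend on future random outcomes.

**Definition 5.1 (Steerable MDP).** *$M$ is $D$-steerable if, for every state and every letter $z$, some strategy makes $z$ the next non-null observation with probability 1, within $D$ steps in expectation.*

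The *diameter* of an MDP is the largest, over all pairs of states, of the least expected time to get from one to the other. The MDP is *communicating* if its diameter is finite.

A reset action, if there is one, can be treated as one more letter. The reachable part of the MRM is then strongly connected, and the reachable product is communicating. The Treasure-Map world of [12] is steerable. Their Office-Bot domain is not, because its requests are drawn at random.

**Theorem 5.3.** *Fix $\alpha<1$. There is a constant $\kappa>0$ and a strategy, depending only on $M$, $\lambda$, $c$ and $\alpha$, with the following property. Suppose that, for integers $D$ and $T$,*

- *$M$ is $D$-steerable,*
- *$\mathcal R$ has rewards in $[0,1]$ and hitting time at most $T$,*
- *the reachable part of $M\otimes\mathcal R$ has diameter at most $D$, and*
- *the payments are admissible.*

*Let $V^*$ be the optimal mean payoff. Then, for all $\ell$,*
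$$\ell V^*-\mathbb E\sum_{i=1}^{\ell}r_i\le\mathrm{poly}(T,\beta,D,k)\cdot\ell^{1-\kappa},$$
*and the average payment converges to $V^*$ with probability 1. The first $\ell$ actions are computed in time polynomial in $\ell$, $k$ and the size of $M$.*

**Proof.** The strategy works in epochs $j=1,2,\dots$, each with two phases.

*Learning.* Run the learner as if both the hitting time and the distortion constant were at most $j$, with $\epsilon=\delta=1/j$ and $N_j=4j+2$. It plays at most $m_j=(2kj)^a$ letters, where $a$ depends only on $\alpha$ and is large enough that $m_j\ge N_j^2$. Produce each letter with a memoryless strategy of least expected duration, which can be computed in polynomial time as in [12]. The payment passed to the learner is the sum of the payments made while producing the letter, minus $c$ for each null step.

*Exploitation.* For $jm_j$ steps, follow a strategy that maximizes the expected total reward over this horizon in $M\otimes\mathcal H$. It is computed by backward induction.

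The bound on computation is immediate. To bound the regret, we use the optimality equation for communicating MDPs [11]. It provides a function $b$ on product states such that the *gap*
$$V^*+b(\text{state})-\mathbb E[\text{reward}+b(\text{next state})]$$
is non-negative for every action, and is zero for some action in each state. Summing gaps along a fastest strategy between two states shows that $b$ has span at most $D$. So each gap is at most $1+D$. Let $\Gamma_\ell$ be the sum of the first $\ell$ gaps. Then
$$\ell V^*-\sum_{i\le\ell}r_i=\Gamma_\ell+(\text{a mean-zero martingale with bounded increments})+O(D).\tag{6}$$

A letter takes more than $2Di$ steps to produce with probability at most $2^{-i}$. Hence, except with probability $1/j$, every letter of epoch $j$ takes at most $D_j=2D\lceil\log_2(jm_j)\rceil$ steps. The payments passed to the learner are then admissible with constant $\beta D_j$. There is $j_0=\mathrm{poly}(T,\beta,D,k)$ such that $j\ge\max(T,\beta D_j)$ for all $j\ge j_0$. In each such epoch, given the past, Theorem 5.1(a) holds with probability at least $1-2/j$.

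When it holds, the totals of $\mathcal H$ and $\mathcal R$ differ by at most $m_j+N_j^2\le2m_j$ on every possible exploitation run. The agent's expected total is then within $4m_j$ of that of a strategy with zero gaps. Its expected sum of gaps in this phase is therefore at most $4m_j+2D$. Failures contribute at most $2m_j(1+D)$ in expectation, and the learning phase contributes at most $Dm_j(1+D)$. So an epoch with $j\ge j_0$ has expected gap sum $O(D^2m_j)$. An earlier epoch has expected gap sum $O(D^2jm_j)$.

Epoch $j$ lasts at least $j^{a+1}$ steps, so only $O(\ell^{1/(a+2)})$ epochs begin by step $\ell$. Summing over them gives
$$\mathbb E\,\Gamma_\ell\le\mathrm{poly}(T,\beta,D,k)\cdot\ell^{1-\kappa},\qquad\kappa=\frac1{a+2}.$$
Together with (6), this is the regret bound.

By Markov's inequality and the Borel–Cantelli lemma, $\Gamma_\ell/\ell\to0$ almost surely along powers of two. Since $\Gamma_\ell$ is non-decreasing, the same holds along all $\ell$. By (6) and the strong law for martingales, the average reward tends to $V^*$. So does the average payment, because $\alpha<1$. ∎

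## 6 CONCLUSION

We showed that a strongly connected reward machine can be learnt from long-run averages alone, in one run and without a teacher, by an agent that chooses its observations. The cost is polynomial in the cost of visiting the machine's nodes and in the distortion bound. The learnt machine predicts every mean payoff to a prescribed accuracy, and it can be made exact and minimal when the rewards lie on a known grid. In steerable MDPs with a communicating product, this replaces the expert's value by the optimal value and supplies a rate.

The polynomials are of high degree, and we do not claim that the algorithm is practical as it stands. Finding the best regret exponent is an open problem.

The main restriction is steerability. The agent must replay one long homing word many times, and this can be exponentially unlikely when the environment chooses some of the observations. It would be useful to know which reward machines remain efficiently learnable from distorted rewards in such environments.
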